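\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title[One Control for Many Initial States]{One Control for Many Initial States: Universal Approximation and Exact Steering for Wave Equations with Sigmoidal Nonlinearity}
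\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35L71, 93B05, 93C20, 41A65}
\keywords{semilinear wave control, simultaneous controllability, universal approximation, Hilbert Uniqueness Method}

\begin{document}

\begin{abstract}
We study what a single additive interior control can do to many initial states of a wave equation with a smooth sigmoidal nonlinearity, such as \(\beta\tanh u\). The equation is posed on a cube or a smooth bounded domain with Dirichlet conditions, or on a closed manifold with a positive mass term. For an arbitrary nonempty open control region, we prove that every continuous map from a compact subset of the energy space into the energy space is a uniform limit of maps from the initial state to the terminal state. In particular, one open-loop control brings all states of a compact set arbitrarily close to rest. On an interval, we also prove that one \(L^2\) control steers any finite number of distinct states in \((H^2\cap H^1_0)\times H^1_0\) exactly to any distinct targets in this space. The same holds in \(H^3\times H^2\) on closed manifolds of dimension at most three, under the Geometric Control Condition. The control time necessarily depends on the data, and we give no upper bound for it.
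\end{abstract}

\maketitle

\section{Introduction}

Exact controllability of wave equations is a classical subject. For the linear equation, the Hilbert Uniqueness Method (HUM) reduces it to an observability inequality \cite{Lions}, which holds under the Geometric Control Condition (GCC) of Bardos, Lebeau, and Rauch \cite{BLR}. Semilinear equations have been treated under assumptions on the growth or the sign of the nonlinearity, or on the data; see \cite{Zuazua,DL,JL} and the book \cite{Coron}. In these results, a control is built for one initial state and one target.

The same is true of constructive methods, such as the least-squares and fixed-point schemes of \cite{MT,CLM}. Nguyen, Tran, and Tu \cite{NTT} compare neural and HUM-based constructions and certify exact controls for a Galerkin system with the nonlinearity \(\beta\tanh u\). They also consider the many-query setting: in an experiment with a cubic nonlinearity, one factorized Gramian serves \(64\) initial states. Each of these states still receives its own control.

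We ask whether the control itself can be reused. For a linear equation this is impossible, because the difference of two solutions driven by the same control does not depend on that control. A positive answer must therefore come entirely from the nonlinearity. Yet \(\beta\tanh u\) is a bounded term of lower order, and the control reaches it only through a force applied on a small set.

In finite dimensions, this question is central to the control-theoretic view of deep learning. Simultaneous control of many points and universal approximation by flow maps have been proved for neural ODEs and for bracket-generating systems \cite{AS1,AS2,CLT,LLS,RZ}. Neural networks also approximate continuous operators on compact sets of functions \cite{CC}, and a nonlinear wave equation has been trained numerically as a recurrent network by adjusting the medium \cite{HWMF}. For PDEs, simultaneous control of arbitrarily many initial states is known for the Schr\"odinger equation with a \emph{multiplicative} control \cite{BCCS,MN}. Approximate control of a single wave by a multiplicative control is studied in \cite{BPP}. Linear systems of different coupled wave equations with one control are treated in \cite{DLL,CLW}. We know of no earlier result that steers arbitrarily many solutions of the same nonlinear wave equation with one additive control.

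We work on a cube or a smooth bounded domain with Dirichlet conditions, or on a closed manifold with positive mass. The nonlinearity \(g\) is smooth and sigmoidal: \(g(0)=0\), \(g'\) is a Schwartz function, and \(g(+\infty)\ne g(-\infty)\). Let \(\cR_f\) be the map from the initial state to the terminal state under a control \(f\). Our main result, Theorem~\ref{thm:universal}, holds in every dimension and for every nonempty open control region. It states that, for every compact subset \(K\) of the energy space \(\E\) and every continuous map \(\cF:K\to\E\),
\[
 \inf_{T,\,f}\ \sup_{\Phi\in K}\norm{\cR_f(\Phi)-\cF(\Phi)}_{\E}=0 .
\]
Thus, one fixed wave equation is a universal approximator of nonlinear operators, and the localized force is its only adjustable parameter. With \(\cF=0\), we obtain a control that brings the system close to rest when the initial state is only known to lie in \(K\). This happens although the equation is Hamiltonian and has no damping. There is no conflict with Kuksin's nonsqueezing theorem \cite{Kuksin}, which concerns noncompact balls.

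Our second result, Theorem~\ref{thm:exact}, is exact. On an interval, one control steers any \(n\) distinct states of class \(H^2\times H^1\) to any \(n\) distinct targets of that class. On a closed manifold of dimension at most three, the same holds in \(H^3\times H^2\) under the GCC. No smallness is assumed. On the interval, this determines the simultaneous reachable set of such states completely (Corollary~\ref{cor:reachable}). In both theorems, the control time depends on the data.

The proof has four steps. First, a large static displacement saturates the nonlinearity, and we switch the nonlinearity back on only inside the control region. Second, recurrence and averaging isolate a squeeze of one eigenmode, with no nonresonance assumption on the spectrum. This squeeze converts the sigmoid into arbitrary Hamiltonian flows on finitely many modes. Third, we record the low modes in the amplitudes of a few high modes and use this record to move the low modes at will. Fourth, a chirped displacement produces a trajectory along which the \(n\) linearized equations are simultaneously exactly controllable.

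Several tools are borrowed. Enlarging a set of available vector fields by convexity, conjugation, and recurrence is standard in geometric control \cite{Jurdjevic}, and frequency selection by averaging is used in \cite{BCCS}. Approximation of symplectic maps by shears appears in \cite{Turaev,SympNets}. The third step is close in spirit to symplectic folding \cite{Schlenk}. The fourth combines dithering \cite{ZS} with the idea of Coron's return method \cite{Coron}, and the passage from approximate and local results to a global exact one follows the pattern of \cite{MN}.

The sections follow the order of the proof. Section~\ref{sec:setting} fixes the setting and records what a common control cannot do. Section~\ref{sec:saturated} derives the saturated system, and Section~\ref{sec:maps} studies the maps that it generates. We prove the two main theorems in Sections~\ref{sec:universal} and~\ref{sec:exact}, and discuss their scope in Section~\ref{sec:conclusion}.

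\section{Controlled wave equation and common-control setting}\label{sec:setting}

Let \(\Omega\) be connected, of dimension \(N\ge1\), and of one of two types. Either \(\Omega\) is \((0,1)^N\) or a smooth bounded domain, with Dirichlet conditions and \(\alpha\ge0\), or \(\Omega\) is a closed Riemannian manifold and \(\alpha>0\). For a nonempty open set \(\omega\subset\Omega\), we consider
\begin{equation}\label{eq:pde}
 \partial_{tt}u-\Delta u+\alpha u+g(u)=f\,\mathbf 1_\omega
 \qquad\text{in }(0,T)\times\Omega .
\end{equation}
The following assumption is in force throughout. It holds for \(g(u)=\beta\tanh u\) with \(\beta\neq0\).

\begin{assumption}\label{ass:g}
The function \(g:\R\to\R\) is smooth, \(g(0)=0\), \(g'\) belongs to the Schwartz class, and \(m:=\int_\R g'\neq0\).
\end{assumption}

We set \(A=-\Delta+\alpha\), \(\Lambda=A^{1/2}\), \(H_k=D(\Lambda^k)\), and \(\E_k=H_{k+1}\times H_k\), where \(H_{-1}\) is the dual of \(H_1\). The energy space is \(\E=\E_0\). The group \(S(t)\) of \(\partial_{tt}+A\) is isometric on each \(\E_k\). We write \(\iota(u,z)=(u,-z)\) for time reversal. We treat three cases together:
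\begin{enumerate}[label=(C\arabic*),start=0]
\item \(k=0\), and \(\Omega\) is any of the spaces above;
\item \(k=1\), and \(\Omega=(0,1)\);
\item \(k=2\), and \(\Omega\) is a closed manifold with \(N\le3\).
\end{enumerate}
The map \(u\mapsto g(u)\) is Lipschitz on \(L^2\) and preserves bounded subsets of \(H_1\). In (C1) and (C2), \(H^k(\Omega)\) is an algebra of continuous functions, and this map is smooth on \(H_k\), with derivatives bounded on bounded sets. Hence, for \(f\in L^1(0,T;H_k)\) supported in \(\omega\), the map
\[
 \cR_f:(u,\partial_tu)(0)\longmapsto(u,\partial_tu)(T)
\]
is a homeomorphism of \(\E_k\).

\medskip
\noindent{\bf Control problem.} Given a set \(K\) of initial states and a target \(\cF(\Phi)\) for each \(\Phi\in K\), find one time \(T\) and one control \(f\) such that \(\cR_f=\cF\) on \(K\), either exactly or within a prescribed tolerance.
\medskip

The next proposition explains the form of our results. The time must depend on the data, exact targets must be distinct and of compatible regularity, and compact sets cannot be replaced by bounded sets.

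\begin{proposition}\label{prop:necessary}
Let \(f\in L^2((0,T)\times\omega)\), and let \(\cR_f^0\) be the map \(\cR_f\) of the linear equation with \(g=0\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have \(\norm{\cR_f\Phi-\cR_f\Psi}_\E\ge e^{-CT}\norm{\Phi-\Psi}_\E\), with \(C\) independent of \(f\) and \(T\).
\item The map \(\cR_f-\cR_f^0\) sends bounded subsets of \(\E\) to bounded subsets of \(\E_1\).
\item The image under \(\cR_f\) of a closed ball of radius \(r\) in \(\E\) has diameter at least \(2r\).
\end{enumerate}
\end{proposition}

\begin{proof}
Assertion (i) is the backward energy estimate for a difference of solutions. Assertion (ii) follows from Duhamel's formula, since \(g(u)\) is bounded in \(L^\infty(0,T;H_1)\). For (iii), let \((z_j)\) be orthonormal in \(\E\). By (ii), the sequence \(\cR_f(\Phi+rz_j)-\cR_f(\Phi-rz_j)-2rS(T)z_j\) is precompact in \(\E\). Its scalar product with the weakly null unit vectors \(S(T)z_j\) therefore tends to zero.
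\end{proof}

Convergence of maps will always mean uniform convergence on compact sets. Composition is separately continuous for this topology, and it is jointly continuous along sequences. We use two standard facts.

\begin{enumerate}[label=(F\arabic*)]
\item Let \(F_j(x,y)\) be smooth functions that vanish for \(x\) outside a fixed compact subset of \(\omega\). Suppose that \(|\partial_yF_j|\le C\) and \(F_j\to F\) in \(C^\infty_{\rm loc}(\Omega\times\R)\). Then the maps \(v\mapsto F_j(\cdot,v)\) from \(H_{k+1}\) to \(H_k\) converge and are uniformly Lipschitz on bounded sets. This follows from dominated convergence in (C0), and from the algebra property otherwise.
\item Let time-dependent vector fields \(Y_j\) be uniformly bounded and Lipschitz on bounded sets, and suppose that \(Y_j(t,\cdot)\to Y(t,\cdot)\) pointwise for almost every \(t\). If the flow of \(Y\) exists on \([0,T]\), then the flow maps converge, by Gr\"onwall's inequality. This applies to wave equations after conjugation by \(S(t)\).
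\end{enumerate}

Finally, the strong closure \(\mathbb G\) of \(\{S(t):t\ge0\}\) is a closed subsemigroup of a countable product of circles. It is therefore a compact group. In particular, it contains \(S(t)\) for every \(t\in\R\), and \(S(\tau_j)\to I\) strongly along some sequence \(\tau_j\to\infty\).

\section{The saturated system}\label{sec:saturated}

We set \(g_+=g(+\infty)\) and \(\sigma=g-g_+\). The function \(\sigma\) and its derivatives are bounded and decrease rapidly at \(+\infty\). Let \(\varphi>0\) be the first eigenfunction of \(A\). We fix \(f_0\in C_c^\infty(\omega)\) with \(f_0\ge0\), \(f_0\not\equiv0\), and define
\[
 w=A^{-1}f_0,\qquad v_*=-g_+A^{-1}1,\qquad W_R=Rw+v_* .
\]
The function \(v_*\) is bounded, and \(AW_R+g_+=Rf_0\). Moreover,
\begin{equation}\label{eq:ground}
 w\ge c\varphi,\qquad 0\le A^{-j}w\le C_j\varphi,\qquad
 |\{\varphi<\delta\}|\le C\delta^{1/N}.
\end{equation}
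The upper bounds on \(A^{-j}w\) follow from \(f_0\le C\varphi\) and the positivity of \(A^{-1}\). On a manifold or a smooth domain, the other two bounds follow from the strong maximum principle and Hopf's lemma. On the cube, \(\varphi\) is a product of sines and the heat kernel is at least \(c\varphi(x)\varphi(y)\) for \(1\le t\le2\), so that \(w\ge\int_1^2e^{-tA}f_0\dd t\ge c\varphi\).

With constants \(c_0,C_0>0\) fixed, we say that a function \(W\) has \emph{level} \(R\ge1\) if \(W\ge c_0R\varphi-C_0\) and, when \(k\ge1\), also \(\norm W_{C^k}\le C_0R\).

\begin{lemma}\label{lem:saturation}
Let \(N_*=\max(N,3)\) and \(\gamma=1/(2NN_*)\), and let \(W\) have level \(R\). If \(\norm v_{L^2}\le C_1R^{1/4}\), then
\begin{equation}\label{eq:sat1}
 \norm{\sigma(W+v)}_{L^2}+\norm{\sigma'(W+v)}_{L^{N_*}}\le CR^{-\gamma}.
\end{equation}
For \(v,\tilde v\) in a bounded subset of \(H_{k+1}\),
\begin{equation}\label{eq:sat2}
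 \norm{\sigma(W+v)-\sigma(W+\tilde v)}_{H_k}\le CR^{-\gamma}\norm{v-\tilde v}_{H_{k+1}} .
\end{equation}
\end{lemma}

\begin{proof}
The set \(\{\varphi<R^{-1/2}\}\cup\{|v|>c_0R^{1/2}/2\}\) has measure \(O(R^{-1/(2N)})\). Outside it, \(W+v\ge c_0R^{1/2}/2-C_0\). This proves \eqref{eq:sat1}.

The difference in \eqref{eq:sat2} is \(Vy\), where \(y=v-\tilde v\) and \(V=\int_0^1\sigma'(W+\tilde v+\theta y)\dd\theta\). In (C0), we use \eqref{eq:sat1} and \(\norm{Vy}_{L^2}\le C\norm V_{L^{N_*}}\norm y_{H_1}\). In (C1), \(v\) and \(\tilde v\) are bounded in \(C^1\), so
\[
 |V|+R^{-1}|\partial_xV|\le C(1+R\varphi)^{-2},\qquad
 |y|/\varphi+|\partial_xy|\le C\norm y_{H_2}.
\]
Thus \(|\partial_x(Vy)|\le C(1+R\varphi)^{-1}\norm y_{H_2}\), and \(\norm{(1+R\varphi)^{-1}}_{L^2}\le CR^{-1/2}\). In (C2), \(\varphi\) is constant and \(v,\tilde v\) are bounded, so \(\norm V_{H^2}\) decays faster than every power of \(R\).
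\end{proof}

We now switch the nonlinearity back on inside \(\omega\). The function \(\Sigma(y,r)=\sigma(y+1/r)\), with \(\Sigma(y,0)=0\), is smooth on \(\R\times[0,\infty)\). We call \(F\) \emph{elementary} if
\[
 F(x,y)=\Sigma(y+s,\eta(x))+h(x),\qquad
 s\in\R,\quad \eta,h\in C_c^\infty(\omega),\quad\eta\ge0 .
\]
The \emph{saturated system} is
\begin{equation}\label{eq:limit}
 \partial_{tt}v+Av+F(x,v)=0,\qquad F\text{ elementary}.
\end{equation}
Its flow \(\Theta_F^t\) is global on \(\E_k\). Indeed, \(F\) is globally Lipschitz in \(y\), and in (C1) and (C2) the bound \(|\nabla_xF|\le C(1+y^2)\) propagates regularity. Let \(\cS_0\) be the semigroup generated by the maps \(\Theta_F^t\) with \(t\ge0\).

\begin{lemma}\label{lem:realize}
For every \(\Theta\in\cS_0\), there are continuous maps \(\Theta_R\) that converge to \(\Theta\) as \(R\to\infty\), such that each \(\Theta_R\) is a limit of maps
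\begin{equation}\label{eq:true-maps}
 z\longmapsto\cR_f\bigl(z+(W_R,0)\bigr)-(W_R,0).
\end{equation}
Here the controls \(f\) are smooth, with spatial support in a compact subset of \(\omega\).
\end{lemma}

\begin{proof}
We first take \(\Theta=\Theta_F^t\). Let \(\kappa\in C_c^\infty(\omega;[0,1])\) equal one on the support of \(\eta\), and set
\[
 W=(1-\kappa)W_R+\kappa\Bigl(s+\frac1{\eta+1/R}\Bigr),\qquad
 \widetilde W=(1-\kappa)W_R+\kappa(s+R).
\]
Let \(\Theta_R\) be the time-\(t\) map of
\begin{equation}\label{eq:biased}
 \partial_{tt}v+Av+\sigma(W+v)+h=0 .
\end{equation}
The function \(\widetilde W\) has level \(R\), and
\begin{align*}
 \sigma(W+v)=\sigma(\widetilde W)&+\bigl[\sigma(\widetilde W+v)-\sigma(\widetilde W)\bigr]\\
 &+\bigl[\Sigma(v+s,\eta+1/R)-\Sigma(v+s,1/R)\bigr].
\end{align*}
We remove the first term by translating \(v\) by \(A^{-1}\sigma(\widetilde W)\). This function tends to zero in \(H_{k+1}\), by \eqref{eq:sat1} when \(k\le1\) and by the rapid decay of \(\sigma\) when \(k=2\). The first bracket tends to zero by \eqref{eq:sat2}, and the second tends to \(\Sigma(v+s,\eta)\) by (F1). Hence \(\Theta_R\to\Theta\) by (F2). For a general \(\Theta\), we compose these maps.

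Thus \(\Theta_R\) is a flow map of \eqref{eq:biased} with \((W,h)\) piecewise constant in time. We fix \(R\) and interpolate smoothly over short time intervals, arranging that \(W=W_R\) near both ends. By (F2), applied to \(v+v_*\), the new flow maps converge to \(\Theta_R\) as these intervals shrink. The function \(u=W+v\) then solves \eqref{eq:pde} with the control
\[
 f=Rf_0+(\partial_{tt}+A)(W-W_R)-h ,
\]
which is supported in \(\omega\) and does not depend on \(z\).
\end{proof}

It remains to enter the saturated regime with a distortion that stays bounded as \(R\to\infty\).

\begin{lemma}\label{lem:ramp}
There are \(R_j\to\infty\) and controls \(f_j(t,x)=\rho_j(t)f_0(x)\), with \(\rho_j\) smooth, such that \(E_j=\cR_{f_j}-(W_{R_j},0)\) converges to a continuous injective map \(E:\E_k\to\E_k\). Moreover, for every bounded set \(B\subset\E_k\), there are \(C,\delta_0>0\), independent of \(j\), such that
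\begin{equation}\label{eq:stability}
 \Phi\in B,\quad\norm{z-E_j\Phi}_{\E_k}\le\delta\le\delta_0
 \quad\Longrightarrow\quad\norm{E_j^{-1}z-\Phi}_{\E_k}\le C\delta .
\end{equation}
\end{lemma}

\begin{proof}
Let \(d=2/\gamma\), which is an integer larger than four. We choose a smooth function \(\varrho\), positive on \((0,1]\), with \(\varrho(s)=s^d\) for \(s\le1/2\) and \(\varrho=1\) near \(s=1\). For \(\tau\ge2\) and \(0\le t\le\tau\), we set
\[
 \rho(t)=\tau^d\varrho(t/\tau),\qquad
 W(t)=v_*+\sum_{l=0}^d(-1)^l\rho^{(2l)}(t)A^{-l}w .
\]
Then \((\partial_{tt}+A)W+g_+=\rho f_0+r\), where \(r=(-1)^d\rho^{(2d+2)}A^{-d}w\) has norm \(O(\tau^{-d-1})\) in \(L^1(0,\tau;H_k)\). For \(t\le\tau/2\), we have \(r=0\), and \(W\) does not depend on \(\tau\). At \(t=\tau\), the state of \(W\) is \((W_{\tau^d},0)\). By \eqref{eq:ground}, for \(1\le t\le\tau\) the function \(W(t)\) has level \(R=t^d\) and \(|\partial_tW|\le CR\varphi\), uniformly in \(\tau\).

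Under the control \(\rho f_0\), the function \(v=u-W\) solves
\[
 \partial_{tt}v+Av=-G-r,\qquad G=\sigma(W+v).
\]
Let \(z=(v,\partial_tv)\). We claim that, for initial data in a bounded subset of \(\E_k\),
\begin{equation}\label{eq:cauchy}
 \norm{S(-t')z(t')-S(-t)z(t)}_{\E_k}\le C/t,\qquad1\le t\le t'\le\tau .
\end{equation}
Since \(\sigma\) is bounded, \(\norm{z(t)}_\E\le Ct\le CR^{1/4}\). Then \eqref{eq:sat1} gives \(\norm{G(t)}_{L^2}\le Ct^{-2}\). This proves the claim in (C0), and shows in all cases that \(z\) is bounded in \(\E\).

In (C1), \(v\) is therefore bounded in \(L^\infty\), and \(|\partial_tG|\le C(1+R\varphi)^{-2}(R\varphi+|\partial_tv|)\). Hence \(\norm{\partial_tG}_{L^2}\le Ct^{-2}(1+\norm z_{\E_1})\). Integration by parts in time gives
\[
 \Bigl\|\int_t^{t'}S(-s)(0,G(s))\dd s\Bigr\|_{\E_1}
 \le\norm{G(t)}_{L^2}+\norm{G(t')}_{L^2}+\int_t^{t'}\norm{\partial_sG}_{L^2}\dd s .
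\]
By Gr\"onwall's inequality, \(z\) is bounded in \(\E_1\), and \eqref{eq:cauchy} follows.

In (C2), we have \(|\nabla W|\le CR\le C(1+|W+v|+|v|)\). Thus \(|\nabla G|\le C(1+|v|+|\nabla v|)\), and \(G\) is bounded in \(H_1\). It follows that \(\norm v_{L^\infty}\le C\norm v_{H_2}\le Ct\). For large \(t\), we then have \(W+v\ge ct^d\), and the rapid decay of \(\sigma\) gives \(\norm G_{H_2}\le Ct^{-2}\). This proves \eqref{eq:cauchy}.

The solution on \([0,\tau/2]\) does not depend on \(\tau\). By \eqref{eq:cauchy}, \(S(-\tau)z(\tau)\) therefore converges as \(\tau\to\infty\), uniformly on bounded sets of initial states \(\Phi\), to a continuous function \(E(\Phi)\). We take \(\tau=\tau_j\) with \(S(\tau_j)\to I\), and \(R_j=\tau_j^d\). Then \(E_j\to E\).

The solutions issued from \(B\) stay in a fixed ball of \(\E_k\). On a larger ball, \eqref{eq:sat2} bounds the Lipschitz constant of the nonlinearity by \(C(1+t)^{-2}\), which is integrable. Gr\"onwall's inequality, applied backward from \(t=\tau_j\), gives \eqref{eq:stability}. Letting \(j\to\infty\) in \eqref{eq:stability} shows that \(E\) is injective.
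\end{proof}

\section{Maps generated by the saturated system}\label{sec:maps}

Let \(\cS\) be the closure of \(\cS_0\) among the continuous maps of \(\E_k\) into itself. It is a semigroup. Since \(F=0\) is elementary, \(\cS\) contains \(\mathbb G\). In this section, we show that \(\cS\) contains all compactly supported Hamiltonian flows on finitely many modes.

\subsection{Kicks and linear potentials}

For a function \(F(x,y)\), we define the \emph{kick}
\[
 \cK_F(v,\dot v)=(v,\dot v-F(\cdot,v)).
\]
Kicks satisfy \(\cK_F\cK_{\widetilde F}=\cK_{F+\widetilde F}\). Let \(F\) be elementary, and let \(Y(v,\dot v)=(0,-F(\cdot,v))\). For \(r>0\) and \(\delta=r/j\), the map \((S(-\delta)\Theta_F^\delta)^j\in\cS\) is the time-\(r\) map of
\[
 z'=S(-t_\delta)Y(S(t_\delta)z),\qquad t_\delta=t\bmod\delta .
\]
Letting \(j\to\infty\) and using (F2), we obtain \(\cK_{rF}\in\cS\).

Next, we superpose translates of the sigmoid. For nonnegative \(a\in C_c^\infty(\R)\) and \(\eta\in C_c^\infty(\omega)\), and for \(L\ge1\), let
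\[
 F_L(x,y)=\int_\R a(s/L)\bigl[\Sigma(y-s,\eta(x)/L)-\Sigma(-s,\eta(x)/L)\bigr]\dd s .
\]
The bracket is elementary, so Riemann sums and (F1) give \(\cK_{rF_L}\in\cS\) for \(r\ge0\). We set \(b(x,y)=a(y+1/\eta(x))\), with \(b=0\) where \(\eta=0\). This function is smooth and bounded, and its derivatives grow at most polynomially in \(y\). We have \(F_L(x,0)=0\) and
\[
 \partial_yF_L(x,y)=\int_\R b\Bigl(x,\frac{y-s}L\Bigr)g'(s)\dd s .
\]
Consequently, as \(L\to\infty\), both of the following limits hold in the sense of (F1):
\begin{equation}\label{eq:two-limits}
 F_L(x,y)\to m\,b(x,0)\,y,\qquad
 \frac1LF_L(x,Ly)\to m\int_0^yb(x,s)\dd s .
\end{equation}

Let \(\cC\) be the set of bounded linear operators \(B\) on \(\E_k\) such that \(e^{sB}\in\cS\) for all \(s\ge0\). By the Lie product formula, \(\cC\) is a convex cone. It is closed under strong limits of sequences, and under conjugation by linear maps that belong to \(\cS\) together with their inverses. The vector space \(\mathfrak g=\cC\cap(-\cC)\) has the same two properties. We write \(B_\chi(v,\dot v)=(0,-\chi v)\).

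It is convenient to use the complex coordinate \(Z=\Lambda^{1/2}v+i\Lambda^{-1/2}\dot v\). Then
\[
 S(t)Z=e^{-it\Lambda}Z,\qquad
 B_\chi Z=-\tfrac i2M_\chi(Z+\overline Z),\qquad
 M_\chi=\Lambda^{-1/2}\chi\Lambda^{-1/2}.
\]
With \(\Pi_\lambda\) denoting the spectral projections of \(\Lambda\), the Haar average of \(B_\chi\) is
\begin{equation}\label{eq:average}
 \overline B_\chi=\int_{\mathbb G}U^{-1}B_\chi U\dd U=-\tfrac i2D_\chi,\qquad
 D_\chi=\sum_\lambda\Pi_\lambda M_\chi\Pi_\lambda .
\end{equation}
The operator \(D_\chi\) is real, compact, and self-adjoint, and it commutes with \(\Lambda\).

\begin{lemma}\label{lem:signs}
For every \(\chi\in C_c^\infty(\omega)\), the operators \(B_\chi\) and \(\overline B_\chi\) belong to \(\mathfrak g\).
\end{lemma}

\begin{proof}
We first take \(\chi=m\,a(1/\eta)\). The first limit in \eqref{eq:two-limits} gives \(B_\chi\in\cC\), and hence \(\overline B_\chi\in\cC\). The isometries \(e^{s\overline B_\chi}\) are diagonal in an eigenbasis of \(\Lambda\). As for \(S(t)\), the closure of those with \(s\ge0\) is a group. Thus \(-\overline B_\chi\in\cC\). For an open neighborhood \(\mathcal U\) of the identity in \(\mathbb G\), it follows that
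\[
 -\int_{\mathcal U}U^{-1}B_\chi U\dd U
 =-\overline B_\chi+\int_{\mathbb G\setminus\mathcal U}U^{-1}B_\chi U\dd U\in\cC .
\]
We divide by the measure of \(\mathcal U\) and shrink \(\mathcal U\) to obtain \(-B_\chi\in\cC\).

The functions \(a(1/\eta)\) span \(C_c^\infty(\omega)\). Indeed, suppose that \(|\chi|\le1\), that \(a(y)=y\) on \([1,3]\), and that the cutoff \(\kappa\) equals one on the support of \(\chi\). Then \(\chi=a(1/\eta_1)-a(1/\eta_2)\) with \(\eta_1=\kappa/(2+\chi)\) and \(\eta_2=\kappa/2\). Thus \(B_\chi\in\mathfrak g\) for every \(\chi\), and \(\overline B_\chi\in\mathfrak g\) by \eqref{eq:average}.
\end{proof}

\subsection{Squeezing one mode}

The spectrum of \(\Lambda\) may be highly resonant. We therefore select a mode with the slower rotation generated by \(D_\chi\), whose frequencies have a maximum.

\begin{lemma}\label{lem:squeeze}
There is a normalized real eigenfunction \(e_0\) of \(A\) with the following property. If \(J_L\) multiplies the \(e_0\)-component by \(L\) and fixes its orthogonal complement, then
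\[
 Q_L(v,\dot v)=(J_Lv,J_L^{-1}\dot v)
\]
belongs to \(\cS\) for every \(L>0\).
\end{lemma}

\begin{proof}
Among the nonzero functions \(\chi\ge0\) in \(C_c^\infty(\omega)\), we choose one for which the largest eigenvalue \(\nu_0>0\) of \(D_\chi\) has the smallest multiplicity. We claim that \(\nu_0\) is simple.

Otherwise, its eigenspace contains orthonormal real eigenfunctions \(e,\tilde e\) of \(\Lambda\), with eigenvalues \(\lambda,\tilde\lambda\). Suppose that \(e^2/\lambda=\tilde e^2/\tilde\lambda\) on \(\omega\). Then \(e=c\tilde e\ne0\) on some open set, so \(\lambda=\tilde\lambda\), and elliptic unique continuation gives \(e=c\tilde e\) on \(\Omega\). This contradicts orthogonality. Hence there is \(\chi_1\ge0\) with \(\ip{D_{\chi_1}e}e\ne\ip{D_{\chi_1}\tilde e}{\tilde e}\). By first-order perturbation theory, the largest eigenvalue of \(D_{\chi+\varepsilon\chi_1}\) has smaller multiplicity for small \(\varepsilon>0\). This contradicts the choice of \(\chi\).

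Let \((e_j)_{j\ge0}\) be a real orthonormal basis with \(\Lambda e_j=\lambda_je_j\) and \(D_\chi e_j=\nu_je_j\). Thus \(0\le\nu_j<\nu_0\) for \(j\ge1\). By Lemma~\ref{lem:signs}, \(\mathfrak g\) contains the operators
\[
 B(s)Z=-\tfrac i2\bigl(e^{isD_\chi}M_\chi e^{-isD_\chi}Z+e^{isD_\chi}M_\chi e^{isD_\chi}\overline Z\bigr),\qquad s\in\R .
\]
The matrix entries of the two terms oscillate with the frequencies \(\nu_j-\nu_l\) and \(\nu_j+\nu_l\). Only the \((0,0)\) entry of the second term has a frequency of modulus \(2\nu_0\). Therefore,
\[
 \frac1r\int_0^r\sin(2\nu_0s)B(s)Z\dd s\longrightarrow\frac{\nu_0}4\,\overline{Z_0}\,e_0
 \qquad(r\to\infty),
\]
where \(Z_j=\ip Z{e_j}\). The limit holds in \(\E_k\) for finite modal sums by dominated convergence, and then for every \(Z\) because the operators are uniformly bounded. The limiting operator belongs to \(\mathfrak g\) and generates the maps \(Q_L\).
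\end{proof}

We keep this basis and write \(v=\sum q_je_j\) and \(\dot v=\sum p_je_j\). Hamiltonian flows refer to the equations \(q_j'=\partial_{p_j}H\), \(p_j'=-\partial_{q_j}H\). Let \(\pi\) be the orthogonal projection onto \(e_0\), and let \(\pi^\perp=I-\pi\).

\subsection{Hamiltonian flows on finitely many modes}

\begin{proposition}\label{prop:hamiltonian}
Let \(H\in C_c^\infty(\R^{2P})\) be a function of \((q_j,p_j)_{0\le j<P}\). Its Hamiltonian flow, extended by the identity on the other modes, belongs to \(\cS\).
\end{proposition}

\begin{proof}
\emph{Step 1: linear maps.} The operator \(Q_L^{-1}B_\chi Q_L\in\mathfrak g\) sends \((v,\dot v)\) to \((0,-J_L\chi J_Lv)\). It is a polynomial in \(L\), so its coefficients belong to \(\mathfrak g\). The coefficients of \(L^2\) and \(L\) are the vector fields of the Hamiltonians
\[
 \tfrac12\ip{\chi e_0}{e_0}\,q_0^2
 \qquad\text{and}\qquad q_0\ip{\pi^\perp(\chi e_0)}v .
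\]
The first gives the flows of \(\pm q_0^2\). Conjugation by \(S(t)\) over a quarter period of mode zero gives those of \(\pm p_0^2\). Hence \(\cS\) contains \(\mathrm{SL}_2(\R)\) acting on \((q_0,p_0)\). It then also contains the maps that act as \(S(t)\) on the modes \(j\ge1\) and fix mode zero.

For \(y\in\E_k\) with no component in mode zero, let \(\ell_y\) be the linear Hamiltonian that generates translation by \(y\). The vectors \(y\) for which the field of \(q_0\ell_y\) lies in \(\mathfrak g\) form a closed subspace \(\mathcal Y\). It is invariant under \(S(t)\) and contains \((0,\pi^\perp(\chi e_0))\) for every \(\chi\in C_c^\infty(\omega)\). Averaging \(\cos(\lambda t)S(t)y\) in time shows that it contains \((0,\Pi_\lambda\pi^\perp(\chi e_0))\).

An eigenfunction orthogonal to every \(\chi e_0\) vanishes on the nonempty open set \(\omega\cap\{e_0\ne0\}\), and is therefore zero. It follows that \(\mathcal Y\) contains \((0,e_j)\), and hence \((e_j,0)\), for all \(j\ge1\). Thus, for every linear form \(\ell\) in finitely many modes \(j\ge1\), the flows of \(q_0\ell\) and, by conjugation, of \(p_0\ell\) belong to \(\cS\). The time-one map of \(p_0\ell\) pulls \(q_0\) back to \(q_0+\ell\). We conclude that every linear form on \(\R^{2P}\) with a nonzero \((q_0,p_0)\) part equals \(q_0\circ U\), for a linear symplectic map \(U\) with \(U^{\pm1}\in\cS\).

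\emph{Step 2: nonlinear shears.} Let \(\mathcal N\) be the set of continuous functions \(\phi\) for which the shear \(p_0\mapsto p_0-\phi(q_0)\) belongs to \(\cS\). It is closed under sums and locally uniform limits. By Step 1, it contains all linear functions. We have
\[
 Q_L^{-1}\cK_FQ_L(v,\dot v)=\bigl(v,\dot v-J_LF(\cdot,J_Lv)\bigr),
\]
and \(L^{-1}J_L\to\pi\) in operator norm as \(L\to\infty\). The choice \(F=h/L\), with \(h\in C_c^\infty(\omega)\), shows that \(\mathcal N\) contains the constants. The choice \(F=L^{-2}F_L\) and the second limit in \eqref{eq:two-limits} show that \(\mathcal N\) contains every \(\phi\) with
\begin{equation}\label{eq:shear}
 \phi'(q)=m\int_{\{\eta>0\}}a\bigl(qe_0(x)+1/\eta(x)\bigr)\,e_0(x)^2\dd x .
\end{equation}
By bounded pointwise approximation, this remains true for every bounded continuous \(a\ge0\). Adding a constant to \(a\) changes \(\phi\) by a linear function, so the sign condition on \(a\) can be dropped.

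We choose \(x_0\in\omega\) with \(e_0(x_0)\ne0\). Let \(\{\eta>0\}\) be a small ball about \(x_0\), with \(\eta=1\) on most of it, and divide \(a\) by the volume of this ball. In the limit, \eqref{eq:shear} becomes \(\phi'(q)=m\,e_0(x_0)^2a(qe_0(x_0)+1)\). Hence \(\mathcal N\) contains every \(C^1\) function with bounded derivative.

\emph{Step 3: conclusion.} By Step 2, the flow of \(c\cos(q_0+\theta)\) lies in \(\cS\) for all \(c,\theta\in\R\). By Step 1, so does the flow of \(c\cos(\xi\cdot z+\theta)\), for a dense set of \(\xi\in\R^{2P}\). The Trotter formula for Lipschitz vector fields extends this to finite sums. Riemann sums of the Fourier integral of \(H\) are such sums. They can be chosen with uniformly bounded first and second derivatives and with gradients that converge pointwise to \(\nabla H\). We conclude by (F2).
\end{proof}

\section{The universal approximation theorem}\label{sec:universal}

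The maps constructed so far are sym\-plec\-tic. We now show that this restriction disappears on compact sets. We store the required displacement in the moduli of a few high modes. When these moduli drive the low modes, the reaction affects only the phases of the high modes and therefore costs no energy.

\begin{proposition}\label{prop:dense}
Let \(K\subset\E_k\) be compact, and let \(\cF:K\to\E_k\) be continuous. Then \(\cF\) is a uniform limit on \(K\) of maps in \(\cS_0\).
\end{proposition}

\begin{proof}
It suffices to use maps in \(\cS\). We fix \(\varepsilon>0\). For \(z\in\E_k\), let \(y\in\R^{2P}\) be its projection onto the modes \(j<P\). For large \(P\), there is \(D\in C_c^\infty(\R^{2P};\R^{2P})\) such that
\begin{equation}\label{eq:finite-rank}
 \norm{z-y}_{\E_k}\le\varepsilon,\qquad
 \norm{\cF(z)-y-D(y)}_{\E_k}\le\varepsilon,\qquad z\in K .
\end{equation}
To see this, extend \(\cF\) continuously to \(\E_k\) by Dugundji's theorem, compose it on both sides with the projection, and smooth the result.

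Let \(\mathbf d_1,\dots,\mathbf d_{4P}\) be the coordinate vectors of \(\R^{2P}\) and their negatives. Writing each component of \(D\) as \((C+D_l/2)-(C-D_l/2)\) with \(C\) large, we obtain
\[
 D(y)=\sum_{l=1}^{4P}c_l(y)^2\,\mathbf d_l ,
\]
where the \(c_l\) are smooth, positive, and constant outside a compact set. We fix \(\delta>0\) such that \(\delta^2\sum_lc_l^2\le\varepsilon^2\) everywhere.

The real and imaginary parts of \(Z_j=\lambda_j^{1/2}q_j+i\lambda_j^{-1/2}p_j\) are canonical coordinates, and \(\norm z_{\E_k}^2=\sum_j\lambda_j^{2k+1}|Z_j|^2\). For \(J\ge P\) and \(1\le l\le4P\), we set
\[
 \zeta_l=Z_{J+l},\qquad r_l=\delta\,\lambda_{J+l}^{-k-1/2}.
\]
As \(J\to\infty\), we have \(r_l\to0\). Since \(K\) is compact, we also have \(\zeta_l/r_l\to0\) uniformly on \(K\). All terms \(o(1)\) below are uniform on \(K\).

We first apply, one after another, the time-one maps of the Hamiltonians
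\[
 r_l\,c_l(y)\operatorname{Im}\zeta_l,\qquad1\le l\le4P .
\]
The \(l\)th flow conserves \(c_l(y)\) and \(\operatorname{Im}\zeta_l\). It adds \(r_lc_l(y)\) to \(\operatorname{Re}\zeta_l\) and moves \(y\) by \(O(r_l|\operatorname{Im}\zeta_l|)=o(1)\). After these maps, the low modes equal \(y+o(1)\), and \(\zeta_l/r_l=c_l(y)+o(1)\).

Let \(\ell_l(y)\) be the linear Hamiltonian that generates translation by \(\mathbf d_l\). We next apply the time-one maps of
\[
 r_l^{-2}|\zeta_l|^2\,\ell_l(y),\qquad1\le l\le4P .
\]
The \(l\)th map rotates \(\zeta_l\) and translates the low modes by \(r_l^{-2}|\zeta_l|^2\mathbf d_l\). At the end, the low modes equal \(y+D(y)+o(1)\). The \(4P\) auxiliary modes have total norm at most \(\varepsilon+o(1)\), and all other modes are unchanged. By \eqref{eq:finite-rank}, the final state is within \(3\varepsilon+o(1)\) of \(\cF(z)\).

For fixed \(J\), the trajectories used here are bounded. We may therefore cut off each Hamiltonian outside a large ball in the modes \(j\le J+4P\) and apply Proposition~\ref{prop:hamiltonian}.
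\end{proof}

\begin{theorem}\label{thm:universal}
Let \(g\) satisfy Assumption~\ref{ass:g}, let \((\Omega,k)\) be as in \textup{(C0)}, \textup{(C1)}, or \textup{(C2)}, and let \(\omega\subset\Omega\) be any nonempty open set. For every compact set \(K\subset\E_k\), every continuous map \(\cF:K\to\E_k\), and every \(\varepsilon>0\), there are \(T>0\) and \(f\in C_c^\infty((0,T)\times\omega)\) such that
\[
 \sup_{\Phi\in K}\norm{\cR_f(\Phi)-\cF(\Phi)}_{\E_k}<\varepsilon .
\]
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:ramp} with \(B=\iota\cF(K)\) and choose \(\delta\le\delta_0\) with \(C\delta<\varepsilon\). Since \(E\) is a homeomorphism from \(K\) onto the compact set \(E(K)\), the map \(\iota E\iota\cF E^{-1}\) is continuous on \(E(K)\). Proposition~\ref{prop:dense} gives \(\Theta\in\cS_0\) with
\[
 \sup_{\Phi\in K}\norm{\iota\Theta E\Phi-E\iota\cF\Phi}_{\E_k}<\delta .
\]
For large \(j\), this inequality persists when \(E\) and \(\Theta\) are replaced by \(E_j\) and \(\Theta_{R_j}\). We fix such a \(j\). By Lemma~\ref{lem:realize}, we can then replace \(\Theta_{R_j}\) by a map \(\Theta'\) of the form \eqref{eq:true-maps}. Estimate \eqref{eq:stability} yields
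\[
 \sup_{\Phi\in K}\norm{\iota E_j^{-1}\iota\,\Theta'E_j\Phi-\cF\Phi}_{\E_k}\le C\delta<\varepsilon .
\]
The map \(\iota E_j^{-1}\iota\,\Theta'E_j\) is \(\cR_f\) for the control obtained by concatenating \(f_j\), the control of \(\Theta'\), and the time reversal of \(f_j\). By (F2), we may cut off this control near the finitely many junction and end times.
\end{proof}

\begin{corollary}\label{cor:blind}
Let \(\Omega\), \(\omega\), and \(g\) be as in Section~\ref{sec:setting}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all \(r,\varepsilon>0\), one control sends every state with \(\norm\Phi_{\E_1}\le r\) to a state of energy norm less than \(\varepsilon\).
\item There is one smooth control on \((0,\infty)\times\omega\) for which every solution with initial state in \(\E_1\) has a dense trajectory in \(\E\).
\end{enumerate}
\end{corollary}

\begin{proof}
Closed balls of \(\E_1\) are compact in \(\E\), so (i) is Theorem~\ref{thm:universal} with \(k=0\) and \(\cF=0\). For (ii), let \((\Psi_j)\) be dense in \(\E\). At stage \(j\), we send the current image of the ball of radius \(j\) within distance \(1/j\) of \(\Psi_j\). The total duration is infinite by Proposition~\ref{prop:necessary}(i).
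\end{proof}

\section{Exact simultaneous steering}\label{sec:exact}

In this section, we are in case (C1) or (C2). In (C2), we assume the GCC: every complete geodesic meets \(\omega\). By compactness, all geodesic segments of some fixed length then meet some open set \(\omega_0\Subset\omega\). In (C1), \(\omega_0\Subset\omega\) is any open interval. For a solution of
\begin{equation}\label{eq:adjoint}
 \partial_{tt}\psi+A\psi+V\psi=0\qquad\text{on }(0,T_0)\times\Omega,
\end{equation}
we write \(\norm\psi=\norm{(\psi,\partial_t\psi)(T_0)}_{\E_{-1}}\). We use the classical observability theorem \cite{BLR,Zuazua}: for \(T_0\) large enough and every \emph{constant} potential \(V\), there is \(C\) such that
\begin{equation}\label{eq:scalar-obs}
 \norm\psi^2\le C\int_0^{T_0}\!\!\int_{\omega_0}\psi^2\dd x\dd t .
\end{equation}

Let \(\mathcal A\) be the span of the functions \(\cos(l\pi x)\), \(l\ge0\), in (C1), and let \(\mathcal A=C^\infty(\Omega)\) in (C2). This space is dense in \(H^k(\Omega)\) and in \(C(\overline\Omega)\). For \(c\in\mathcal A\), the commutator \([\Lambda,c]\) is bounded on \(L^2\), and \([\Lambda^k,c]\Lambda^{-k}\) is compact. In (C1), this holds because \(c\) is a band matrix in the sine basis. In (C2), it follows from pseudodifferential calculus. By density and the algebra property,
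\begin{equation}\label{eq:commutator}
 \Lambda^kc\Lambda^{-k}-c\ \text{ is compact on }L^2\quad\text{for every }c\in H^k(\Omega).
\end{equation}

A coefficient that oscillates at a fixed high frequency can resonate with waves of half that frequency. A chirp avoids this, uniformly over all waves.

\begin{lemma}\label{lem:chirp}
Let \(a(t,x,\vartheta)\) be continuous on \([0,T_0]\times\overline\Omega\times\R\), and \(2\pi\)-periodic with mean zero in \(\vartheta\). Then
\[
 \int_0^{T_0}\!\!\int_\Omega a(t,x,\mu t^2)\,\psi\,\tilde\psi\dd x\dd t\longrightarrow0
 \qquad(\mu\to\infty),
\]
uniformly over solutions \(\psi,\tilde\psi\) of \eqref{eq:adjoint} of norm at most one, whose potentials may differ and range over a bounded subset of \(L^\infty\).
\end{lemma}

\begin{proof}
By uniform approximation, we may take \(a=\mathbf 1_I(t)c(x)e^{il\vartheta}\), where \(I\) is an interval, \(c\in\mathcal A\), and \(l\ne0\). We write
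\[
 \psi=\sum_{\epsilon=\pm1}e^{i\epsilon t\Lambda}\psi_\epsilon(t),\qquad
 \psi_\epsilon=\tfrac12e^{-i\epsilon t\Lambda}(\psi-i\epsilon\Lambda^{-1}\partial_t\psi),
\]
and similarly for \(\tilde\psi\). By \eqref{eq:adjoint}, the functions \(\psi_\epsilon\) are uniformly bounded and Lipschitz in time with values in \(L^2\). The operators \(c_\epsilon(t)=e^{-i\epsilon t\Lambda}c\,e^{i\epsilon t\Lambda}\) are Lipschitz in norm, because \([\Lambda,c]\) is bounded. We have
\[
 \int_\Omega c\,\psi\tilde\psi\dd x
 =\sum_{\epsilon,\epsilon'}\ip{c_{\epsilon'}(t)e^{i(\epsilon-\epsilon')t\Lambda}\psi_\epsilon(t)}{\tilde\psi_{\epsilon'}(t)} .
\]
We freeze the Lipschitz factors on subintervals of length at most \(\delta\), with a total error \(O(\delta)\). On each subinterval, the integral of \(e^{il\mu t^2+i(\epsilon-\epsilon')t\Lambda}\) has operator norm \(O(\mu^{-1/2})\), by the spectral theorem and van der Corput's lemma. The whole integral is thus \(O(\delta+\delta^{-1}\mu^{-1/2})\), and we take \(\delta=\mu^{-1/4}\).
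\end{proof}

For a function \(W\) supported in \(\omega\), we consider the \(n\) equations
\begin{equation}\label{eq:n-system}
 \partial_{tt}v_j+Av_j+g(v_j+W)=0,\qquad1\le j\le n .
\end{equation}
The functions \(u_j=v_j+W\) solve \eqref{eq:pde} with the common control \((\partial_{tt}+A)W\).

\begin{lemma}\label{lem:simultaneous-obs}
For every \(n\), there are a smooth function \(W\) with compact spatial support in \(\omega\), solutions \(v_j\) of \eqref{eq:n-system} with states in \(\E_k\), and a function \(\chi\in C_c^\infty((0,T_0)\times\omega)\) with the following property. If \(\psi_j\) solves \eqref{eq:adjoint} with the potential \(V_j=g'(v_j+W)\), then
\begin{equation}\label{eq:simultaneous-obs}
 \sum_{j=1}^n\norm{\psi_j}^2\le C\int_0^{T_0}\!\!\int_\Omega\chi\Bigl|\sum_{j=1}^nV_j\psi_j\Bigr|^2\dd x\dd t .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:scalar-obs} and the energy estimate in \(\E_{-1}\), there is \(\delta_1>0\) such that
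\begin{equation}\label{eq:robust-obs}
 \norm\psi^2\le C\int_I\int_{\omega_0}\psi^2\dd x\dd t
\end{equation}
whenever \(\norm{V-g'(0)}_{L^1(0,T_0;L^\infty)}\le\delta_1\) and \(|(0,T_0)\setminus I|\le\delta_1\).

We first separate \(n\) solutions. Let \(v_j^0\) be the uncontrolled solution with initial state \((j\varepsilon\varphi,0)\). As \(\varepsilon\to0\), \(v_j^0/\varepsilon\) converges uniformly to \(j\theta(t)\varphi(x)\), where \(\theta\) is a nonzero solution of a linear second-order ODE with constant coefficients. We choose a compact set \(I\subset(0,T_0)\) that avoids the finitely many zeros of \(\theta\) and satisfies \(|(0,T_0)\setminus I|\le\delta_1\). We then fix \(\varepsilon\) so small that the \(v_j^0\) are pairwise distinct at each point of \(I\times\overline{\omega_0}\), and \(\norm{g'(v_j^0)-g'(0)}_{L^1L^\infty}\le\delta_1/2\). Let \(Y\subset\R^n\) be a compact neighborhood of the values of \((v_j^0)_j\) on this set, consisting of vectors with distinct entries.

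Distinct translates of \(g'\) are linearly independent, because the Fourier transform of \(g'\) does not vanish near zero. By compactness, there is \(s_0\) such that the functions \(s\mapsto g'(y_j+s)\) are linearly independent on \([-s_0,s_0]\) for every \(y\in Y\). Let \(b\) be a smooth \(2\pi\)-periodic function with range \([-s_0,s_0]\) that vanishes outside an interval occupying a fraction \(\delta\) of each period. There is \(c_\delta>0\) such that
\begin{equation}\label{eq:gram}
 \frac1{2\pi}\int_0^{2\pi}\Bigl|\sum_jg'(y_j+b(\vartheta))\,\xi_j\Bigr|^2\dd\vartheta\ge c_\delta|\xi|^2,
 \qquad y\in Y,\quad\xi\in\R^n .
\end{equation}

We take \(W=\kappa(x)b(\mu t^2)\), where \(\kappa\in C_c^\infty(\omega)\) equals one on \(\overline{\omega_0}\). Let \(v_j\) solve \eqref{eq:n-system} with the initial state of \(v_j^0\). For large \(\mu\), \(W\) vanishes outside a set of times of measure at most \(2\delta T_0\). Hence the states of \(v_j\) and \(v_j^0\) differ by \(O(\delta)\) in \(\E_k\), with a constant independent of \(\delta\) and \(\mu\). We fix \(\delta\) so small that \((v_j)_j\) takes values in \(Y\) on \(I\times\overline{\omega_0}\) and \eqref{eq:robust-obs} applies to each \(V_j\).

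Along a sequence \(\mu\to\infty\), the \(v_j\) converge uniformly to continuous functions \(\bar v_j\), by the Arzel\`a--Ascoli theorem. Let \(\chi\ge0\) equal one on \(I\times\overline{\omega_0}\). By Lemma~\ref{lem:chirp}, the integral in \eqref{eq:simultaneous-obs} equals
\[
 \int_0^{T_0}\!\!\int_\Omega\frac\chi{2\pi}\int_0^{2\pi}
 \Bigl|\sum_jg'(\bar v_j+\kappa b(\vartheta))\psi_j\Bigr|^2\dd\vartheta\dd x\dd t
 +o(1)\sum_j\norm{\psi_j}^2 .
\]
By \eqref{eq:gram} and \eqref{eq:robust-obs}, the first term is at least \(c\sum_j\norm{\psi_j}^2\), with \(c>0\) independent of \(\mu\). A large value of \(\mu\) gives \eqref{eq:simultaneous-obs}.
\end{proof}

\begin{proposition}\label{prop:local}
For every \(n\), there are nonempty open sets \(\mathcal O_0,\mathcal O_1\subset\E_k^n\) such that every \(n\)-tuple in \(\mathcal O_0\) can be steered to every \(n\)-tuple in \(\mathcal O_1\) by one control in \(L^2((0,T_0)\times\omega)\).
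\end{proposition}

\begin{proof}
We use the trajectory of Lemma~\ref{lem:simultaneous-obs}. For \(\xi\in\E_{-1}^n\), let \(\psi_j\) solve \eqref{eq:adjoint} with potential \(V_j\) and terminal state \(\xi_j\). We choose \(b_j\in C_c^\infty((0,T_0)\times\omega)\) uniformly so close to \(\chi V_j\) that, by \eqref{eq:simultaneous-obs},
\begin{equation}\label{eq:coercive}
 U_\xi:=\sum_jb_j\psi_j\qquad\text{satisfies}\qquad
 \int_0^{T_0}\!\!\int_\Omega U_\xi\sum_jV_j\psi_j\dd x\dd t\ge c\norm\xi^2_{\E_{-1}^n}.
\end{equation}
Let \(y_j\) solve \((\partial_{tt}+A+V_j)y_j=-V_jU_\xi\) with zero initial state, and let \(\cG\xi\) be the \(n\)-tuple of terminal states. Integration by parts shows that the integral in \eqref{eq:coercive} equals
\[
 \sum_j\bigl(\ip{y_j}{\partial_t\psi_j}-\ip{\partial_ty_j}{\psi_j}\bigr)(T_0).
\]
By the Lax--Milgram theorem, \(\cG:\E_{-1}^n\to\E_0^n\) is an isomorphism.

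We claim that \(\cG:\E_{k-1}^n\to\E_k^n\) is also an isomorphism. It is bounded because \(V_j\in C([0,T_0];H^k)\), and it is injective. Define \(\cG_0\) in the same way as \(\cG\), but with the potentials removed from the wave operators acting on \(\psi_j\) and \(y_j\). The source for \(y_j\) is still \(-\sum_lV_jb_l\psi_l\). Since Duhamel's formula gains one derivative, \(\cG-\cG_0\) is compact at both levels of regularity. The operator \(\Lambda^k\cG_0\Lambda^{-k}-\cG_0\) is obtained from \(\cG_0\) by replacing each multiplier \(c=V_jb_l\) by \(\Lambda^kc\Lambda^{-k}-c\). By \eqref{eq:commutator} and dominated convergence, it sends weakly null sequences in \(\E_{-1}^n\) to null sequences in \(\E_0^n\). Thus \(\Lambda^k\cG\Lambda^{-k}\) is an injective compact perturbation of an isomorphism, which proves the claim.

For \(z\in\E_k^n\) and \(\xi\in\E_{k-1}^n\), let \(\mathfrak F(z,\xi)\) be the terminal state of \eqref{eq:n-system} with initial state \(z\) and with \(W\) replaced by \(W+U_\xi\). Since \(U_\xi\in C([0,T_0];H_k)\) and \(g\) is smooth on \(H_k\), the map \(\mathfrak F\) is of class \(C^1\) with values in \(\E_k^n\). At the reference trajectory, \(\partial_\xi\mathfrak F=\cG\). By the implicit function theorem, \(\mathfrak F(z,\xi)=z'\) can be solved for all \(z\) and \(z'\) near the endpoints of this trajectory.

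The functions \(u_j=v_j+W+U_\xi\) solve \eqref{eq:pde} with the common control
\[
 f=(\partial_{tt}+A)W+\sum_j\bigl([\partial_{tt}+A,b_j]\psi_j-b_jV_j\psi_j\bigr).
\]
It is supported in \(\omega\), and it belongs to \(C([0,T_0];H_{k-1})\) because the commutators have order one. Finally, \(U_\xi\) vanishes near \(t=0\) and \(t=T_0\). The endpoint states of \(u_j\) therefore differ from those of \(v_j\) by fixed elements of \(\E_k\).
\end{proof}

\begin{theorem}\label{thm:exact}
Let \(g\) satisfy Assumption~\ref{ass:g}, and suppose that one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item \(\Omega=(0,1)\), \(\alpha\ge0\), \(\omega\) is any nonempty open set, and \(X=(H^2\cap H_0^1)\times H^1_0\);
\item \(\Omega\) is a connected closed manifold of dimension at most three, \(\alpha>0\), \(\omega\) satisfies the GCC, and \(X=H^3\times H^2\).
\end{enumerate}
Let \(\Phi_1,\dots,\Phi_n\in X\) be pairwise distinct, and let \(\Psi_1,\dots,\Psi_n\in X\) be pairwise distinct. Then there are \(T>0\) and \(f\in L^2((0,T)\times\omega)\) such that
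\[
 \cR_f(\Phi_j)=\Psi_j,\qquad j=1,\dots,n .
\]
\end{theorem}

\begin{proof}
In both cases \(X=\E_k\). Every map on a finite set is continuous, so Theorem~\ref{thm:universal} gives a control that sends \((\Phi_j)\) into \(\mathcal O_0\). It also gives a control that sends \((\iota\Psi_j)\) into \(\iota\mathcal O_1\). The time reversal of the second control sends an element of \(\mathcal O_1\) to \((\Psi_j)\). We join the two pieces by Proposition~\ref{prop:local}.
\end{proof}

\begin{corollary}\label{cor:reachable}
In case \textup{(a)}, let \(\mathcal M_n\) be the set of \(n\)-tuples of distinct states in \(\E\) whose pairwise differences belong to \((H^2\cap H_0^1)\times H_0^1\). From any element of \(\mathcal M_n\), the set of \(n\)-tuples reachable in some time with one \(L^2\) control is exactly \(\mathcal M_n\).
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:necessary}(i) and (ii), every control preserves \(\mathcal M_n\). Conversely, let \((\Phi_j)\in\mathcal M_n\). By \eqref{eq:scalar-obs} and HUM, there is a control with \(\cR^0_f\Phi_1=0\). Then \(\cR_f^0\Phi_j\in\E_1\) for every \(j\), and hence \(\cR_f\Phi_j\in\E_1\) by Proposition~\ref{prop:necessary}(ii). We treat the targets in the same way backward in time and apply Theorem~\ref{thm:exact} in between.
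\end{proof}

\section{Discussion and conclusion}\label{sec:conclusion}

For a sigmoidal nonlinearity, a common control is as flexible as continuity allows: it realizes any continuous assignment of targets on a compact set to any accuracy. For the one-dimensional tanh equation of \cite{NTT}, with any \(\beta\neq0\) and any control interval, every finite list of queries with distinct initial states and distinct targets in \(\E_1\) is solved exactly by one control. These statements concern the full PDE. Here the nonlinearity is the source of controllability, whereas contraction arguments treat it as a perturbation.

The results are qualitative. The proof uses large displacements and long recurrence times, and it gives no upper bound for the time or for the size of the control. Proposition~\ref{prop:necessary} shows that bringing two fixed distinct states within distance \(\varepsilon\) requires a time of order at least \(\log(1/\varepsilon)\). We do not know the true rate, and we do not propose the construction as a numerical method.

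Two extensions remain open. Our argument uses saturation, so it does not cover the cubic nonlinearities that are also tested in \cite{NTT}. Moreover, for Dirichlet domains of dimension at least two, we prove only approximate steering. Lemma~\ref{lem:simultaneous-obs} requires the \(n\) solutions to take distinct values on the closure of an observation region, and this fails when that region reaches the boundary.

\end{document}
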